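\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[neverdecrease]{paralist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\def\R{\mathbb{R}}
\def\T{^{\mathrm{T}}}
\def\Or{\mathcal{O}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\Hd{\mathcal{H}}
\def\one{\mathbf{1}}

\title{Combinatorial Rigidity of P-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The simple principal pivots of a nondegenerate linear complementarity
problem with a P-matrix orient a cube. We show that such orientations can
prescribe numerical data. For every P-matrix $M$ and every $\varepsilon>0$
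there is a realizable orientation, each of whose realizations has a face
whose matrix is within $\varepsilon$ of $M$ after positive diagonal scaling.
As an application we obtain a realizable orientation that is locally
uniform, like those of K-matrices, but comes neither from a K-matrix, nor
from a linear program over a cube, nor from a positive definite matrix. This
answers two questions of Foniok, G\"artner, Klaus and Sprecher. We also give
a succinctly described family of orientations for which realizability by a
K-matrix is complete for the existential theory of the reals.
\end{abstract}

\section{Introduction}

A real square matrix is called a \emph{P-matrix} when each of its principal
submatrices has positive determinant, and a \emph{Z-matrix} when it has no
positive entry off the diagonal. The matrices with both properties are the
\emph{K-matrices}. We use the following part of their classical description.

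\begin{thm}[Fiedler--Pt\'ak~\cite{FP}]\label{thm:FP}
If $M$ is a Z-matrix and $Mx>0$ for some $x\ge0$, then $M$ is a K-matrix and
$M^{-1}\ge0$.
\end{thm}

The \emph{linear complementarity problem (LCP)} with data $(M,q)$ asks for
vectors $w,z$ with
\[
 w=q+Mz,\qquad w,z\ge0,\qquad w\T z=0 .
\]
Suppose that $M$ is a P-matrix of order $n$ and that the problem is
nondegenerate. Stickney and Watson~\cite{SW} observed that the runs of simple
principal pivoting methods are then the directed walks in an orientation
$\Or(M,q)$ of the $n$-cube. We call this orientation a \emph{P-cube} and
$(M,q)$ a \emph{realization} of it. A P-cube is a \emph{K-cube} if it has a
realization with a K-matrix.

Foniok, Fukuda, G\"artner and L\"uthi~\cite{FFGL} proved that K-cubes are
\emph{locally uniform}, which is a condition on two-dimensional faces, and
deduced that every pivot rule stops within $2n$ steps. Foniok, Fukuda and
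Klaus~\cite{FFK} carried this bound and the Fiedler--Pt\'ak theorem over to
oriented matroids. Thus signs alone explain why pivoting is fast for
K-matrices. We study the converse question: how much does the orientation
say about the matrix?

Foniok, G\"artner, Klaus and Sprecher~\cite{FGKS} showed that a P-matrix is a
K-matrix exactly when \emph{all} its orientations are locally uniform. For a
single orientation they left two questions open.
\begin{compactenum}[(Q1)]
\item Is every locally uniform P-cube a K-cube?
\item Is every acyclic P-cube an \emph{LP-orientation}, that is, induced by a
linear function on a polytope combinatorially equivalent to a cube?
\end{compactenum}
Their counting results do not separate these classes, each of which has
$2^{\Theta(n^3)}$ members. A third question of theirs, whether symmetric
positive definite matrices realize all P-cubes, was answered negatively by
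Gao, G\"artner and Lamperski~\cite{GGL} through a combinatorial property of
the symmetric case. The P-cubes of dimension four were enumerated
in~\cite{KM}. We know of no earlier answer to (Q1) or (Q2).

Our main result gives one method for questions of this type. A \emph{face
matrix} of $M$ is a Schur complement in a principal submatrix of $M$; it is
the matrix of the LCP that governs a face of the cube. A \emph{scaling}
multiplies rows and columns by positive numbers. The \emph{uniform}
orientation is the one in which every pivot brings a $z$-variable into the
basis.

\begin{thm}\label{thm:main}
Let $(M,q)$ be nondegenerate, with $M$ a P-matrix, and let $\varepsilon>0$.
There is a P-cube $\Or$ such that, for every realization $(M',q')$ of $\Or$,
some scaling of a face matrix of $M'$ is entrywise within $\varepsilon$ of
$M$. Moreover:
\begin{compactenum}[\rm(a)]
\item $\Or$ has a realization whose matrix is block triangular, with all
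diagonal blocks equal to $M$ or to $(1)$;
\item if $\Or(M,q)$ is acyclic, then $\Or$ is acyclic;
\item if $\Or(M,q)$ is uniform, then $\Or$ is locally uniform.
\end{compactenum}
\end{thm}

It follows that a class of P-matrices closed under face matrices and scalings
realizes all P-cubes only if it is dense (Corollary~\ref{cor:classes}).
Part~(c) settles (Q1) and (Q2) with a single orientation, since locally
uniform P-cubes are acyclic.

\begin{thm}\label{thm:sep}
There is a locally uniform P-cube that is not a K-cube, is not an
LP-orientation, and has no realization with a positive definite matrix,
symmetric or not.
\end{thm}

We can also exclude all matrices whose handicap, the parameter that governs
interior point methods~\cite{KMNY,EV}, is below any bound fixed in advance
(Theorem~\ref{thm:kappa}). Finally, we attach an explicit locally uniform
orientation to every sign matrix. Deciding from the sign matrix whether this
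orientation is a K-cube, or a P-cube, is complete for the existential theory
of the reals (Corollary~\ref{cor:ETR}).

The proofs use additional complementary pairs to draw points and hyperplanes
in the space spanned by a small face. Sufficiently many of them determine the
face up to a projective transformation and a small error. The use of
projective constructions to control realizations goes back to M\"obius and
von Staudt and underlies the universality theorem~\cite{Mnev,Shor}. Goaoc and
Padrol~\cite{GP} prove an approximate rigidity theorem for extensions of
point configurations. We need a version in which only some hyperplanes may be
used, because the others would destroy local uniformity; it is proved in
Section~\ref{sec:rigid}. That proof uses compactness, and we give no bound on
the dimension of the cubes in Theorems~\ref{thm:main} and~\ref{thm:sep}.

\section{Cube orientations}

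\subsection{Definitions and basic properties}

Let $M$ be a P-matrix with index set $I$. For $B\subseteq I$, the \emph{basic
solution} $w(B),z(B)$ is the unique solution of $w=q+Mz$ with $w_i=0$ for
$i\in B$ and $z_i=0$ for $i\notin B$. It is linear in $q$, and we write
$z(B;q)$ when the right-hand side varies. For $i\notin B$ put
$B+i=B\cup\{i\}$. Then
\begin{equation}\label{eq:edge}
 z_i(B+i)=-w_i(B)\,\frac{\det M_{BB}}{\det M_{B+i,B+i}},
 \qquad z(B+i)-z(B)=z_i(B+i)\,e(B,i).
\end{equation}
Here $e(B,i)$ equals $1$ at $i$, equals $-M_{BB}^{-1}M_{Bi}$ on $B$, and
vanishes elsewhere. It does not depend on $q$.

The pair $(M,q)$ is \emph{nondegenerate} if $w_i(B)\ne0$ whenever $i\notin B$.
For fixed $M$ this excludes finitely many hyperplanes of right-hand sides.

\begin{defn}
Let $(M,q)$ be nondegenerate. The orientation $\Or(M,q)$ has the subsets of
$I$ as vertices. For $i\notin B$, the \emph{$i$-edge at $B$} joins $B$ and
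$B+i$. It \emph{rises}, that is, points to $B+i$, if $w_i(B)<0$. Otherwise it
\emph{falls}.
\end{defn}

By~\eqref{eq:edge}, the orientation determines the signs of all entries of
all basic solutions. Every face of a P-cube has a unique sink~\cite{SW}.
Realizations are always understood to be nondegenerate and to have a
P-matrix. Quantities belonging to a realization $(M',q')$ carry a prime.

\begin{defn}[\cite{FFGL}]
An orientation is \emph{uniform} if all edges rise. It is \emph{locally
uniform} if the following holds for all $B$ and distinct $i,k\notin B$: when
the $i$-edge and the $k$-edge at $B$ both rise or both fall, the $i$-edge at
$B+k$ and the $k$-edge at $B+i$ do the same.
\end{defn}

\subsection{Faces}

Let $B,K\subseteq I$ be disjoint. Set $w_B=0$, set $z_i=0$ outside $B\cup K$,
and eliminate $z_B$. What remains is an LCP on $K$ with right-hand side
$w_K(B)$ and with the P-matrix
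\[
 M_{KK}-M_{KB}M_{BB}^{-1}M_{BK}.
\]
We call this a \emph{face matrix} of $M$. The basic solution of the new
problem at $B'\subseteq K$ is the restriction to $K$ of the old one at
$B\cup B'$.

\begin{defn}
A class of P-matrices is \emph{hereditary} if it is closed under taking face
matrices and under scalings $M\mapsto D_1MD_2$, where $D_1,D_2$ are diagonal
with positive diagonal entries.
\end{defn}

Face matrices correspond to the principal minors of oriented matroids
considered in~\cite{FFK}.

\subsection{Projective transformations}

Let $(M,q)$ be nondegenerate. We add a coordinate $z_0$ and represent a vertex
$B$ by the vector $x(B)=(1,z(B))$. Row $i$ becomes the linear functional
$q_iz_0+(Mz)_i$, whose value at $x(B)$ is $w_i(B)$. Put
\[
 u_j(B)=\frac{z_j(B)}{z_j(\{j\})},\qquad \rho_{ij}=\frac{w_i(\{j\})}{q_i},
\]
so that $\rho_{ii}=0$. We have
\begin{equation}\label{eq:bary}
 x(B)=\Bigl(1-\sum_{j\in B}u_j(B)\Bigr)x(\emptyset)+\sum_{j\in B}u_j(B)\,x(\{j\}).
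\end{equation}
Hence $u(B)$, which vanishes outside $B$, solves
\begin{equation}\label{eq:rho}
 \Bigl(1-\sum_{j\in B}u_j\Bigr)+\sum_{j\in B}\rho_{ij}u_j=0\qquad(i\in B).
\end{equation}
This system is nonsingular, being the system $w_B=0$ with rows and variables
multiplied by nonzero numbers. The next lemma says that the columns of $\rho$,
known up to positive factors, determine the basic solutions up to a projective
transformation.

\begin{lem}\label{lem:proj}
For every $\eta>0$ there is $\delta>0$ with the following property. Let
$(M',q')$ realize $\Or(M,q)$, and let $\mu_j>0$ satisfy
$|\rho'_{ij}/\mu_j-\rho_{ij}|<\delta$ for all $i,j\in I$. Then there are
vectors $\lambda$ and $u^\circ(B)$ in $\R^I$ such that, for all $B$ and $j$,
\[
 |u^\circ_j(B)-u_j(B)|<\eta,\qquad
 \nu(B):=1+\lambda\T u^\circ(B)>0,\qquad
 u'_j(B)=\frac{u^\circ_j(B)}{\mu_j\,\nu(B)} .
\]
\end{lem}

\begin{proof}
Let $u^\circ(B)$ vanish outside $B$ and solve~\eqref{eq:rho} with
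$\rho'_{ij}/\mu_j$ in place of $\rho_{ij}$. For small $\delta$ it exists, is
within $\eta$ of $u(B)$, and has the same signs as $u(B)$. Put
$\lambda_j=1/\mu_j-1$.

The homogeneous system $\xi_0+\sum_{j\in B}\rho'_{ij}\xi_j=0$ $(i\in B)$ has
exactly one solution with coordinate sum $1$, namely
$(1-\sum_ju'_j(B),\,u'(B))$. So this solution spans all others. The vector
with $\xi_0=1-\sum_ju_j^\circ(B)$ and $\xi_j=u_j^\circ(B)/\mu_j$ is a solution
with coordinate sum $\nu(B)$. Thus $u^\circ_j(B)/\mu_j=\nu(B)u'_j(B)$. For
$j\in B$, both $u_j^\circ(B)$ and $u'_j(B)$ have the nonzero sign of $u_j(B)$,
whence $\nu(B)>0$. Finally, $\nu(\emptyset)=1$.
\end{proof}

\section{Rigid configurations}\label{sec:rigid}

In this section $V$ is a normed real vector space of finite dimension $d\ge3$.
By an \emph{open cone} we mean a nonempty open set of nonzero vectors that is
closed under positive multiples. It need not be convex.

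\begin{lem}\label{lem:rigid}
Let $A\subseteq V$ and $W\subseteq V^*$ be open cones, and let $X$ be a finite
nonempty set of nonzero vectors outside $A\cup-A$. Suppose that for all
$x\in X$ and $p\in A$, some $f\in W$ vanishes at both $x$ and $p$. Then for
every $\delta>0$ there are finite sets $A_0\subseteq A$ and $W_0\subseteq W$
such that:
\begin{compactenum}[\rm(i)]
\item $f(p)\ne0$ for all $f\in W_0$ and $p\in A_0\cup X$;
\item if vectors $p'\in V$ and functionals $f'\in V^*$ satisfy
$\sgn f'(p')=\sgn f(p)$ for all $f\in W_0$ and $p\in A_0\cup X$, then there
are $L\in\mathrm{GL}(V)$ and numbers $s_x\neq0$ with $\|s_xLx'-x\|<\delta$
for all $x\in X$.
\end{compactenum}
\end{lem}

\begin{proof}
Negating a member of $A_0$ or $W_0$ does not affect the conclusion. We may
therefore replace $A$ by $A\cup-A$ and $W$ by $W\cup-W$. Let $k=d-1$.

\medskip\noindent
\emph{Step 1: coordinates.} We claim that $V$ has a basis $e_0,\dots,e_k$,
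with coordinate functions $y_0,\dots,y_k$, such that
\begin{compactitem}
\item $A$ contains $e_1,\dots,e_k$ and the cube
$Q=\{y_0=1,\ 0\le y_1,\dots,y_k\le1\}$;
\item $W$ contains $y_i-ry_0$ and $y_i\pm y_j-ry_0$ for all distinct $i,j\ge1$
and all $|r|\le2$.
\end{compactitem}
Start with any basis, and let $P$ and $G$ be the compact sets of vectors and
functionals just listed. No member of $G$ vanishes at
$v=e_1+2e_2+\dots+ke_k$. Since $k\ge2$, there is a functional $h$ with
$h(v)=0$ that vanishes at none of $e_1,\dots,e_k$. If we take $h(e_0)$ large,
it vanishes nowhere on $P$.

Choose $p_*\in A$ and $f_*\in W$ with $f_*(p_*)=0$. Take a basis
$b_1,\dots,b_d$ with $h(b_1)=1$, with $b_2,\dots,b_d\in\ker h$ and with
$b_d=v$. Take a basis $a_1,\dots,a_d$ with $a_1=p_*$, with
$a_1,\dots,a_{d-1}\in\ker f_*$ and with $f_*(a_d)=1$. Define $T$ by
$Tb_1=\tau a_1$, $Tb_d=a_d/\tau$, and $Tb_i=a_i$ otherwise. As
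$\tau\to\infty$,
\[
 \tau^{-1}\,Tp\to h(p)\,p_*,\qquad \tau^{-1}\,g\circ T^{-1}\to g(v)\,f_*,
\]
uniformly for $p\in P$ and $g\in G$. The factors $h(p)$ and $g(v)$ are bounded
away from zero. So for large $\tau$ the basis $Te_0,\dots,Te_k$ is as claimed.
We use this basis from now on, and put $e=e_0+\dots+e_k$.

\medskip\noindent
\emph{Step 2: joins and meets.} Choose a countable dense set
$A_\infty\subseteq A$ containing $e_0,\dots,e_k,e$. Choose a countable dense
set $W_\infty\subseteq W$ whose members vanish nowhere on $A_\infty\cup X$.
Suppose that the lemma fails for some $\delta$. Then for each $t$, the first
$t$ members of $A_\infty$ and $W_\infty$ admit a counterexample to (ii). Denote
its vectors and functionals by $p^t$ and $f^t$. Below, ``eventually'' means
``for all sufficiently large $t$''.

A sequence of vectors $v^t$ \emph{tracks} $p\in A$ if, for each
$f\in W_\infty$ with $f(p)\ne0$, eventually $\sgn f^t(v^t)=\sgn f(p)$. A
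sequence of functionals $g^t$ \emph{tracks} $g\in W$ if, for each
$p\in A_\infty\cup X$ with $g(p)\ne0$, eventually $\sgn g^t(p^t)=\sgn g(p)$.
In particular, $p^t$ tracks $p$ for $p\in A_\infty$. We need two rules.
\begin{compactitem}
\item[(J)] Let $p_1,\dots,p_k\in A$ be independent and tracked by
$v_1^t,\dots,v_k^t$, and let $g\in W$ vanish at all $p_i$. Then the $v_i^t$ are
eventually independent, and $g$ is tracked by functionals vanishing at them.
\item[(M)] Let $g_1,\dots,g_k\in W$ be independent and tracked by
$g_1^t,\dots,g_k^t$, and let all $g_i$ vanish at $p\in A$. Then the $g_i^t$ are
eventually independent, and $p$ is tracked by vectors in their common kernel.
\end{compactitem}
To prove (J), fix $p_0\in A_\infty$ with $g(p_0)\ne0$, and consider any
$p\in A_\infty\cup X$ with $g(p)\ne0$. For each $\sigma\in\{+,-\}^k$ there is
$f_\sigma\in W_\infty$ near $g$ that has the signs $\sigma$ at
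$p_1,\dots,p_k$ and the signs of $g$ at $p_0$ and $p$. Eventually the vectors
$(f^t_\sigma(v_i^t))_{i=1}^k$ lie one in each open orthant of $\R^k$. They
therefore span $\R^k$ and have $0$ in their convex hull. Thus the $v_i^t$ are
independent, and some convex combination of the $f_\sigma^t$ vanishes at all
of them. At $p_0^t$ and $p^t$ this combination has the signs of $g(p_0)$ and
$g(p)$. Its kernel and its sign at $p_0^t$ determine it up to a positive
factor, independently of $p$. This proves (J). The proof of (M) is the same,
with vectors and functionals exchanged.

\medskip\noindent
\emph{Step 3: a dense net.} Apply (J) to $y_i$ and the vectors $e_j$,
$j\ne i$, for each $i\ge1$. The resulting functional is eventually nonzero at
$e_i^t$ and at $e^t$. Apply (J) also to $y_1-y_0$ and $e,e_2,\dots,e_k$. The
resulting functional is eventually nonzero at $e_1^t$. Hence any $d$ of the
vectors $e_0^t,\dots,e_k^t,e^t$ are eventually independent. After applying an
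invertible linear map to each counterexample, we may assume that $e_0^t=e_0$
and that $e_i^t$, $e^t$ are nonzero multiples of $e_i$, $e$.

Call a member of $A$ or $W$ \emph{fixed} if it is tracked by nonzero multiples
of itself. The vectors $e_0,\dots,e_k,e$ are fixed, and rules (J) and (M)
produce fixed objects from fixed objects. We show by induction on $m$ that all
points of $Q$ with coordinates in $2^{-m}\mathbb{Z}$ are fixed.

By (J), the functionals $y_i$ and $y_i-y_0$ are fixed for $i\ge1$. By (M), so
are the vertices of $Q$. Now suppose that the grid of mesh $\gamma=2^{-m}$ is
fixed. Let $r<1$ be a grid value and let $i,j\ge1$ be distinct. Consider the
grid square with $y_i\in\{r,r+\gamma\}$, $y_j\in\{0,\gamma\}$ and $y_l=0$ for
$l\ne0,i,j$. Joining each of its diagonals with these $e_l$ shows that
\[
 y_i-y_j-ry_0\qquad\text{and}\qquad y_i+y_j-(r+\gamma)y_0
\]
are fixed. By (M), applied to these two functionals and the $y_l$, the centre
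of the square is fixed. By (J), so is $y_i-(r+\gamma/2)y_0$, as is $y_i-ry_0$.
One more use of (M) gives the grid of mesh $\gamma/2$.

Let $W_Q$ be the open set of those $g\in W$ that take both signs on $Q$. The
kernel of such a $g$ is spanned by $k$ points of $Q$. Approximating them by
fixed points and using (J), we see that the fixed functionals are dense in
$W_Q$.

\medskip\noindent
\emph{Step 4: the set $X$.} Let $x\in X$, and let $\bar x$ be a limit point of
$x^t/\|x^t\|$. If $g$ is fixed and $g(e_0)\ne0$, then $g$ is eventually tracked
by positive multiples of itself, because $e_0^t=e_0$. Therefore
$g(\bar x)g(x)\ge0$. By density this holds for all $g\in W_Q$.

The hypothesis, applied to $x$ and the centre of $Q$, gives $g_0\in W_Q$ with
$g_0(x)=0$. If $\bar x$ and $x$ were independent, some $g$ near $g_0$ would
satisfy $g(\bar x)g(x)<0$. So the line through $x^t$ converges to the line
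through $x$, for each $x\in X$. For large $t$ our counterexample thus
satisfies the conclusion of (ii), which is absurd.
\end{proof}

\section{P-cubes}

We now encode the sign conditions of Lemma~\ref{lem:rigid} in an orientation.
Each vector and each functional costs one complementary pair.

\begin{prop}\label{prop:force}
Let $M$ be a P-matrix on $I$, where $|I|\ge2$, let $(M,q)$ be nondegenerate,
and let $\delta>0$. There is a P-cube $\Or$ on a superset of $I$ that restricts
to $\Or(M,q)$ on the subsets of $I$ and satisfies {\rm(a)--(c)} of
Theorem~\ref{thm:main}, such that for every realization of $\Or$ there are
numbers $\mu_j>0$ with
\[
 |\rho'_{ij}/\mu_j-\rho_{ij}|<\delta\qquad(i,j\in I).
\]
\end{prop}

\begin{proof}
First adjoin an index $a$ with the equation $w_a=-1+z_a$, where $z_a$ occurs in
no other equation. This preserves acyclicity and uniformity, and we keep the
names $M,q,I$ for the enlarged problem. Note that $\rho_{aj}=1$ for $j\ne a$.
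We speak of the \emph{uniform case} if $\Or(M,q)$ is uniform.

Let $C$ be the set of nondegenerate right-hand sides $m$ with
$\Or(M,m)=\Or(M,q)$. It is defined by finitely many strict homogeneous linear
inequalities, so it is an open convex cone. Let $b$ be a further new index.

\medskip\noindent
\emph{Step 1: vectors and functionals.} Consider a three-element set
$F=\{i,j,a\}\subseteq I$. Let $V_F$ be the space with coordinates
$(z_0,z_F,z_b)$. It contains the vectors $x(B)$, $B\subseteq F$, with $z_b=0$.
Put
\begin{align*}
 X_F&=\{x(B):B\subsetneq F\},\\
 A_F&=\bigl\{s\,\bigl(-\beta,\ (1-\beta)\,z(F;q+m),\ -1\bigr):
      s>0,\ 0<\beta<1,\ m\in C\bigr\}.
\end{align*}
Since $m\mapsto z(F;m)$ maps $\R^I$ linearly onto $\R^F$, the set $A_F$ is an
open cone. Neither it nor its negative meets $X_F$.

Write functionals on $V_F$ as $f=c\T z_F+c_bz_b-\theta z_0$. In the uniform
case, let $W_F$ be the open cone given by
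\begin{equation}\label{eq:W}
 c_b>0,\qquad f(x(F))>0,\qquad
 c\T e(B,k)>0\quad(B\subseteq F,\ k\in F\setminus B).
\end{equation}
Otherwise let $W_F$ consist of all nonzero functionals.

We check the hypothesis of Lemma~\ref{lem:rigid}. Only the uniform case needs
an argument. The last group of conditions in~\eqref{eq:W} reads
\[
 c>0,\qquad c_jM_{ii}>c_iM_{ij},\qquad c_iM_{jj}>c_jM_{ji}.
\]
Such a $c$ exists because $M_{ii},M_{jj}>0$ and $M_{ij}M_{ji}<M_{ii}M_{jj}$.
By~\eqref{eq:edge}, for any such $c$,
\begin{equation}\label{eq:mono}
 B\mapsto c\T z(B;m)\ \text{ is strictly increasing on the subsets of $F$, for
 each $m\in C$.}
\end{equation}
Given $B\subsetneq F$ and a vector $p\in A_F$ with parameters $\beta,m$, set
\[
 \theta=c\T z(B)\ge0,\qquad c_b=(1-\beta)\,c\T z(F;q+m)+\beta\theta>0 .
\]
Then $f(x(B))=f(p)=0$, and $f(x(F))>0$ by~\eqref{eq:mono}. So $f\in W_F$.

Apply Lemma~\ref{lem:rigid} for every $F$, with an accuracy $\delta_0$
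specified in Step~4. We obtain finite sets $A_F^0$ and $W_F^0$. We may assume
that the vectors in $A_F^0$ have $s=1$.

\medskip\noindent
\emph{Step 2: the enlarged problem.} For every $F$ and every vector in $A_F^0$
we introduce an index $\ell$, called a \emph{driver} of $F$. We denote the
vector by $p_\ell$ and its parameters by $\beta_\ell,m_\ell$. For every $F$ and
every $f\in W_F^0$ we introduce an index $h$, called a \emph{probe} of $F$. The
equations are
\begin{equation}\label{eq:big}
\begin{aligned}
 w_b&=-1+z_b, &
 w_I&=q+Mz_I-\sum_\ell z_\ell\,m_\ell,\\
 w_\ell&=1-\beta_\ell z_b+z_\ell,\qquad &
 w_h&=z_h-\varphi_h(1,z).
\end{aligned}
\end{equation}
Here $\varphi_h$ is a linear functional, defined below, that involves no probe
variable. The matrix of~\eqref{eq:big} has the form required in~(a), so it is a
P-matrix. From now on $x(\cdot)$ refers to this problem.

All $b$-edges rise, and $z_b\in\{0,1\}$ at every vertex. All driver edges fall,
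and a basic driver has the value $z_\ell=-(1-\beta_\ell z_b)<0$. Hence
$q-\sum z_\ell m_\ell\in C$ at every vertex, and all edges with indices in $I$
are directed as in $\Or(M,q)$. The $h$-edge at a vertex $S$ rises exactly when
$\varphi_h(x(S))>0$. For a driver $\ell$ of $F$, the coordinate $z_\ell$
cancels in
\begin{equation}\label{eq:p}
 (1-\beta_\ell)\,x(F+\ell)-x(\{b,\ell\})=p_\ell .
\end{equation}

Let $h$ be the probe of $F$ that belongs to $f=c\T z_F+c_bz_b-\theta z_0$. Put
$\sigma_\ell=\sgn f(p_\ell)$ for the drivers of $F$, and $\sigma_\ell=1$ for
all other drivers. Define
\[
 \varphi_h=f+\sum_\ell c_\ell z_\ell+\Lambda\sum_{k\in I\setminus F}z_k,
 \qquad
 c_\ell=f(x(F))+c\T z(F;m_\ell)-\eta\sigma_\ell,
\]
with $\eta>0$ small and then $\Lambda$ large. For a driver $\ell$ of $F$ we get
$\varphi_h(x(F+\ell))=\eta\sigma_\ell$. By~\eqref{eq:p}, we also get
$\varphi_h(x(\{b,\ell\}))=(1-\beta_\ell)\eta\sigma_\ell-f(p_\ell)$. So for all
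such $\ell$ and all $B\subsetneq F$,
\begin{equation}\label{eq:signs}
\begin{gathered}
 \sgn\varphi_h(x(F+\ell))=-\sgn\varphi_h(x(\{b,\ell\}))=\sgn f(p_\ell),\\
 \sgn\varphi_h(x(B))=\sgn f(x(B)).
\end{gathered}
\end{equation}
Finally, add to $\varphi_h$ a small multiple of $z_0$, so that it vanishes at no
vertex and keeps all its nonzero signs at vertices. The problem~\eqref{eq:big}
is now nondegenerate. Let $\Or$ be its orientation.

\medskip\noindent
\emph{Step 3: properties {\rm(b)} and {\rm(c)}.} A directed cycle of $\Or$ uses
no $b$-edge and no driver edge. If $\Or(M,q)$ is acyclic, it uses no edge with
index in $I$ either. But the direction of a probe edge does not depend on the
other probes, so there is no such cycle. This proves~(b).

Assume the uniform case, and let $h$ be a probe of $F$. Consider a vertex $S$
and put $B=S\cap I$. If $B\not\subseteq F$, then $\varphi_h(x(S))>0$, because
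the basic variables $z_k$, $k\in I$, are positive and $\Lambda$ is large. If
$B\subseteq F$, then up to an additive constant $\varphi_h(x(S))$ equals
\[
 c\T z(B;q)+c_bz_b+\sum_{\ell\in S}(1-\beta_\ell z_b)\bigl[c\T z(B;m_\ell)-c_\ell\bigr].
\]
For $\eta<f(x(F))$, each square bracket is negative by~\eqref{eq:mono}. So the
expression increases when we add $b$ or an element of $F$ to $S$, and decreases
when we add a driver.

It follows that a rising $h$-edge keeps rising when any index other than a
driver is added. A falling $h$-edge keeps falling when a driver or a probe is
added. All edges with indices in $I+b$ rise, and all driver edges fall. Hence
$\Or$ is locally uniform.

\medskip\noindent
\emph{Step 4: realizations.} Let $(M',q')$ realize $\Or$, and fix
$F=\{i,j,a\}$. For a driver $\ell$ of $F$, both $z'_\ell(F+\ell)$ and
$z'_\ell(\{b,\ell\})$ are negative. Therefore
\[
 p'_\ell=\frac{x'(F+\ell)}{|z'_\ell(F+\ell)|}-\frac{x'(\{b,\ell\})}{|z'_\ell(\{b,\ell\})|}
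\]
lies in $V_F$, as do the vectors $x'(B)$ for $B\subsetneq F$. If $h$ is the
probe of $f\in W_F^0$, let $f'$ be the restriction to $V_F$ of
$-(q'_hz_0+(M'z)_h)$. By~\eqref{eq:signs}, $f'(p'_\ell)$ has the sign of
$f(p_\ell)$, and $f'(x'(B))$ has the sign of $f(x(B))$. Lemma~\ref{lem:rigid}
now gives $L$ and nonzero numbers $s_B$ such that $y(B)=s_BLx'(B)$ is within
$\delta_0$ of $x(B)$ for all $B\subsetneq F$.

Let $k\in\{i,a\}$. Expand $x(\{k,j\})$ in the independent vectors
$x(\emptyset),x(\{k\}),x(\{j\})$. By~\eqref{eq:bary} and~\eqref{eq:rho}, the
last coefficient is nonzero, and the first divided by the last is $-\rho_{kj}$.
The corresponding quotient for the vectors $y$ is
$-\rho'_{kj}\,s_{\{j\}}/s_\emptyset$. The two quotients are arbitrarily close if
$\delta_0$ is small. Divide the quotient for $k=i$ by the one for $k=a$. For a
suitable $\delta_0$, which depends only on $M$, $q$ and $\delta$, we obtain
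\[
 |\rho'_{ij}/\rho'_{aj}-\rho_{ij}|<\delta .
\]
Put $\mu_j=\rho'_{aj}$. The orientation determines the sign of this number, so
it is positive, like $\rho_{aj}$. For $i=j$ the required inequality is trivial.
\end{proof}

It remains to remove the projective transformation. Its denominator is positive
at all vertices. In a product of many cubes, this makes it nearly constant on
one of the factors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ have order $n$, and let $N\ge12$ be large. Form the direct sum of $N$
copies of $(M,q)$, on index sets $I_1,\dots,I_N$. It is nondegenerate, and its
orientation is acyclic or uniform whenever $\Or(M,q)$ is. For this direct sum,
take $\delta$ from Lemma~\ref{lem:proj} with $\eta=1/(nN)$, and take $\Or$ from
Proposition~\ref{prop:force}. Then (a)--(c) hold.

Let $(M',q')$ realize $\Or$. Its restriction to $I_1\cup\dots\cup I_N$
satisfies the hypothesis of Lemma~\ref{lem:proj}, which provides $\lambda$,
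$u^\circ$ and $\nu$. The function $g(B)=\lambda\T u(B)$ satisfies
$g(B)=\sum_lg(B\cap I_l)$. Let $R_l$ be the difference between its maximum and
its minimum on the subsets of $I_l$, and let $R=\sum_lR_l$. Since
$g(\emptyset)=0$ and $g(\{j\})=\lambda_j$, we have $|\lambda_j|\le R_l$ for
$j\in I_l$. Consequently
\begin{equation}\label{eq:nu}
 |\nu(B)-1-g(B)|\le\eta nR=R/N\qquad\text{for all }B.
\end{equation}

Choose $k$ with $R_k\le R/N$. In each $I_l$ with $l\ne k$ choose a subset
maximizing $g$, and let $B_+$ be the union of these subsets. Define $B_-$ in
the same way from minimizers. Since $\nu(B_-)>0$, we get from~\eqref{eq:nu}
\[
 \nu(B_+)>(R-R_k)-2R/N\ge R/2 .
\]
Hence, for every $B\subseteq I_k$,
\[
 |\nu(B_+\cup B)-\nu(B_+)|\le R_k+2R/N\le\frac6N\,\nu(B_+).
\]
For $j\in I_k$ it follows that
\begin{equation}\label{eq:close}
 \mu_j\,\nu(B_+)\,u'_j(B_+\cup B)
 =\frac{\nu(B_+)}{\nu(B_+\cup B)}\,u^\circ_j(B_+\cup B)=u_j(B)+O(1/N).
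\end{equation}
The implied constant depends only on $(M,q)$.

Consider the LCP on $I_k$ that governs the face $\{B_+\cup B:B\subseteq I_k\}$
of the realization. Its right-hand side has the signs of $q$, so we can scale
the rows to make it equal to $q$. The numbers $z'_j(\{j\})$ and $z_j(\{j\})$
have the same sign. So by~\eqref{eq:close} we can scale the columns to make the
basic solutions equal to $z(B)+O(1/N)$. In any nondegenerate problem the matrix
is recovered by the continuous formulas
\[
 M_{ii}=-\frac{q_i}{z_i(\{i\})},\qquad
 M_{ij}=-\frac{q_i+M_{ii}\,z_i(\{i,j\})}{z_j(\{i,j\})}\quad(i\neq j).
\]
Thus the scaled face matrix is within $\varepsilon$ of $M$, provided that $N$
was chosen large enough in terms of $M$, $q$ and $\varepsilon$.
\end{proof}

\section{Locally uniform P-cubes}

To derive Theorem~\ref{thm:sep} we need a matrix that has a uniform orientation
but stays away from the classes to be excluded.

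A P-matrix $M$ is a \emph{hidden K-matrix} if $MX=Y$ for some Z-matrices $X,Y$
such that $r\T X+s\T Y>0$ for some $r,s\ge0$. Every K-matrix is a hidden
K-matrix. We use two known facts.
\begin{compactitem}
\item The LP-orientations are exactly the P-cubes that have a realization with
a hidden K-matrix; see~\cite[Sect.~2]{FGKS}.
\item If $M$ is a hidden K-matrix, then there is $r>0$ with
$((M\T)_{BB})^{-1}r_B>0$ for all nonempty $B$ (Pang and
Chandrasekaran~\cite{PC}). That is, $\Or(M\T,-r)$ is uniform.
\end{compactitem}

\begin{defn}
Let $\Hd$ be the class of P-matrices $M$ such that $\Or(M\T,-r)$ is uniform for
some $r$. For $\kappa\ge0$, let $\D_\kappa$ be the class of P-matrices $M$ that
admit weights $\omega_i>0$ with
\begin{equation}\label{eq:kappa}
 (1+4\kappa)\sum_{z_iw_i>0}\omega_iz_iw_i+\sum_{z_iw_i<0}\omega_iz_iw_i\ge0
 \qquad\text{whenever }w=Mz .
\end{equation}
\end{defn}

So $\Hd$ contains all hidden K-matrices. The class $\D_\kappa$ consists of the
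P-matrices that have a scaling of handicap at most $\kappa$, and it contains
all positive definite matrices.

Both classes are hereditary. Closure under scalings is immediate. For $\Hd$,
faces of uniform orientations are uniform, and taking face matrices commutes
with transposition. For $\D_\kappa$, a pair $(z,w)$ of a face matrix extends to
a pair of the whole matrix in which all further products $z_iw_i$ vanish.

\begin{lem}\label{lem:example}
For every $\kappa\ge0$ there is a nondegenerate pair $(M,q)$, with $M$ a
P-matrix of order four, such that $\Or(M,q)$ is uniform and some neighbourhood
of $M$ is disjoint from $\Hd\cup\D_\kappa$.
\end{lem}

\begin{proof}
Choose $\tau\in(0,1)$ so that $\gamma=\tau/(1-\tau^2)$ satisfies
$\tau\gamma/4>1+4\kappa$. In particular $\gamma>1$. Put
\[
 X=\begin{pmatrix}1&-\tau&0&0\\-\tau&1&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix},\qquad
 Y=\begin{pmatrix}1&0&-\tau&0\\0&1&0&-\tau\\-\tau&0&1&0\\0&-\tau&0&1\end{pmatrix},
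\]
and let $M=X^{-1}Y$ and $q=-X^{-1}\one$, where $\one$ is the all-ones vector.
These data are invariant under the permutation $(1\,2)(3\,4)$.

Let $G_B$ have the columns of $Y$ in the positions $B$ and those of $X$
elsewhere. It is a Z-matrix with positive column sums. Theorem~\ref{thm:FP},
applied to its transpose, gives $\det G_B>0$ and $G_B^{-1}\ge0$. Hence
$\det M_{BB}=\det G_B/\det X>0$, and $M$ is a P-matrix. The equation $w=q+Mz$
reads $Yz-Xw=\one$. So the numbers $z_i(B)$ for $i\in B$ and $-w_i(B)$ for
$i\notin B$ form the vector $G_B^{-1}\one>0$. Thus $\Or(M,q)$ is uniform.

Now consider the LCP with matrix $M\T=YX^{-1}$ and right-hand side $-r$. We can
write it as $z=Xv$, $w=-r+Yv$. At $B=\{2,4\}$ we find
$v_2=(r_2+\tau r_4)/(1-\tau^2)$, $v_1=\tau v_2$ and $v_3=0$. Hence
\[
 w_1(\{2,4\})=-r_1+\gamma r_2+\gamma\tau r_4 .
\]
For matrices near $M$, this quantity is still $-r_1$ plus a combination of
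$r_2$ and $r_4$, with coefficients greater than $1$ and $0$, respectively. A
uniform orientation therefore requires $r>0$ and $r_1>r_2$. By symmetry it also
requires $r_2>r_1$. So no matrix near $M$ belongs to $\Hd$.

Finally, the vectors
\[
 z=\bigl(1-\tau^2/2,\ -\gamma/2,\ 0,\ -\tau\gamma/2\bigr),\qquad
 w=\bigl(1,\ \tau/2,\ -\tau(1-\tau^2/2),\ 0\bigr)
\]
satisfy $Xw=Yz$, and
\[
 0<z_1w_1<1,\qquad z_2w_2<-(1+4\kappa),\qquad z_3w_3=z_4w_4=0 .
\]
Every matrix near $M$ has a pair with these three properties: keep
$z_1,z_2,z_3$ and adjust $z_4$ so that $w_4=0$. Then~\eqref{eq:kappa} implies
$\omega_1>\omega_2$, and by symmetry $\omega_2>\omega_1$. So no matrix near $M$
belongs to $\D_\kappa$.
\end{proof}

\begin{thm}\label{thm:kappa}
For every $\kappa\ge0$ there is a locally uniform P-cube that has no
realization with a matrix in $\Hd\cup\D_\kappa$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main} to the pair from Lemma~\ref{lem:example}, with
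$\varepsilon$ small. The resulting P-cube is locally uniform. Each of its
realizations has a scaled face matrix outside the hereditary class
$\Hd\cup\D_\kappa$.
\end{proof}

Theorem~\ref{thm:sep} follows from the case $\kappa=0$ and the two facts quoted
above.

\section{Algorithmic aspects}

The cancellation in~\eqref{eq:p} also yields a hardness result. Here the
construction is explicit and does not use Lemma~\ref{lem:rigid}.

Let $\sigma\in\{+,-\}^{H\times J}$ be a sign matrix, where $H$, $J$ and
$\{1,2\}$ are disjoint. We define an orientation $\Or_\sigma$ on the index set
$\{1,2\}\cup J\cup H$. All edges with indices outside $H$ rise. The
\emph{weight} of a vertex $B$ is $|B\cap\{1,2\}|+2|B\cap J|$. For $h\in H$, the
$h$-edge at $B$ rises if the weight is greater than $3$, and falls if it is
less than $3$. If the weight is $3$, then $B\setminus H$ is $\{1,j\}$ or
$\{2,j\}$ for some $j\in J$. In the first case the edge rises exactly when
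$\sigma_{hj}=+$, and in the second case exactly when $\sigma_{hj}=-$.

Adding an index never turns a rising edge into a falling one, and adding an
index of $H$ changes nothing. So $\Or_\sigma$ is locally uniform.

\begin{thm}\label{thm:sigma}
The following statements are equivalent:
\begin{compactenum}[\rm(a)]
\item $\Or_\sigma$ is a K-cube;
\item $\Or_\sigma$ is a P-cube;
\item there are real numbers $a_h,s_h,b_j,t_j$ with
$\sigma_{hj}=\sgn(a_h+s_ht_j+b_j)$ for all $h\in H$ and $j\in J$.
\end{compactenum}
\end{thm}

\begin{proof}
Clearly (a) implies (b).

(b)${}\implies{}$(c): Take a realization. Let $f_h$ be the negative of row $h$,
restricted to the coordinates $(z_0,z_1,z_2)$. The vector
\[
 p_j=\frac{x(\{1,j\})}{z_j(\{1,j\})}-\frac{x(\{2,j\})}{z_j(\{2,j\})}
\]
is supported on these three coordinates. Both denominators are positive, so
$\sgn f_h(p_j)=\sigma_{hj}$. The $z_1$-coordinate of $p_j$ is positive, so a
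positive multiple of $p_j$ has the form $(-b_j,1,t_j)$. The $h$-edge at
$\emptyset$ falls, so a positive multiple of $f_h$ has the form
$-z_0+a_hz_1+s_hz_2$. This gives (c).

(c)${}\implies{}$(a): Adding a constant to all $t_j$ and changing the $a_h$
accordingly, we may assume that $t_j>0$. For small $\eta>0$ put
\begin{gather*}
 \alpha_j=\tfrac23\eta t_j+\eta^2b_j,\qquad \gamma_j=1-\tfrac13\eta t_j,\qquad
 c_{h1}=1+\eta s_h,\qquad c_{h2}=1+\eta s_h-\eta^2a_h,\\
 c_{hj}=\tfrac12\bigl(3-c_{h1}(1+\alpha_j)+(3-c_{h2})\gamma_j\bigr),
\end{gather*}
and consider the equations
\begin{align*}
 w_2&=-1+z_2, & w_1&=-1+z_1-\sum_{j\in J}\alpha_jz_j,\\
 w_j&=-1+z_j-(\gamma_j^{-1}-1)z_2, &
 w_h&=3+z_h-c_{h1}z_1-c_{h2}z_2-\sum_{j\in J}c_{hj}z_j .
\end{align*}
In the order $2,J,1,H$ their matrix is a triangular Z-matrix with unit
diagonal, hence a K-matrix. All edges with indices outside $H$ rise. As
$\eta\to0$, the value $w_h(B)$ for $h\notin B$ tends to $3$ minus the weight of
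$B$. So only the vertices of weight $3$ remain to be checked. There we have
$w_h(\{1,j\})=-\Delta/2$ and $w_h(\{2,j\})=\Delta/(2\gamma_j)$, where
\[
 \Delta=c_{h1}(1+\alpha_j)-3+(3-c_{h2})\gamma_j
 =\eta^2(a_h+s_ht_j+b_j)+O(\eta^3).
\]
Thus the equations realize $\Or_\sigma$ when $\eta$ is small.
\end{proof}

Let $\exists\R$ denote the class of problems that reduce in polynomial time to
the existential theory of the reals.

\begin{cor}\label{cor:ETR}
Given $\sigma$, it is $\exists\R$-complete to decide whether $\Or_\sigma$ is a
K-cube. The same holds for deciding whether it is a P-cube, or an
LP-orientation.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:sigma} the three questions have the same answer, and by~(c)
they belong to $\exists\R$. For hardness we use the theorem of Mn\"ev and
Shor~\cite{Mnev,Shor} that realizability of uniform oriented matroids of rank
three is $\exists\R$-complete.

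Take such an oriented matroid on $m$ elements $\{0\}\cup J$. Reorient it so
that some covector is zero at $0$ and positive on $J$. Let the rows of $\sigma$
be the topes (maximal covectors) that are positive at $0$, restricted to $J$.
There are $m(m-1)+2$ topes in all; they can be listed in polynomial time, and
they determine the oriented matroid~\cite{BLSWZ}.

A realization can be normalized so that the element $0$ is $(0,0,1)$ and the
element $j$ is $(1,t_j,b_j)$. Each row of $\sigma$ then comes from a functional
$(a_h,s_h,1)$, and (c) holds. Conversely, if (c) holds, these vectors have all
the prescribed topes. They have no others, since $m$ planes through the origin
cut $\R^3$ into at most $m(m-1)+2$ regions. So they form a realization.
\end{proof}

\section{Extension to other matrix classes}

Theorem~\ref{thm:main} turns inclusions between classes of orientations into
inclusions between classes of matrices. For a class $\C$ of P-matrices, a
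\emph{$\C$-cube} is an orientation that has a realization with a matrix in
$\C$.

\begin{cor}\label{cor:classes}
Let $\D$ be a hereditary class. Let $\C$ be a class of P-matrices that contains
every block triangular matrix whose diagonal blocks belong to $\C$ or equal
$(1)$. Then every $\C$-cube is a $\D$-cube if and only if every matrix in $\C$
is a limit of matrices in $\D$.

In particular, a hereditary class realizes all P-cubes if and only if it is
dense among the P-matrices of each order.
\end{cor}

\begin{proof}
A small change of the matrix does not alter the orientation of a nondegenerate
problem, which gives the ``if'' part. Conversely, let $M\in\C$ and
$\varepsilon>0$, and choose $q$ so that $(M,q)$ is nondegenerate. The
orientation from Theorem~\ref{thm:main} is a $\C$-cube by~(a). If it is a
$\D$-cube, then $\D$ contains a matrix within $\varepsilon$ of $M$.
\end{proof}

Part~(b) of the theorem shows that even acyclicity of an orientation need not
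be explained by a property of the matrix alone.

\begin{cor}
There is an acyclic P-cube such that, for each of its realizations $(M',q')$,
some orientation $\Or(M',q'')$ contains a directed cycle.
\end{cor}

\begin{proof}
We use the cycling example of~\cite{SW}, in the form
\[
 M=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix}.
\]
The orientation $\Or(M,-\one)$ contains the directed cycle through
$\{1\}$, $\{1,2\}$, $\{2\}$, $\{2,3\}$, $\{3\}$, $\{1,3\}$, and this persists
near $M$. For $q=(-1,-1,-3)$ the problem is nondegenerate and all $3$-edges
rise. A two-dimensional face has a sink and so is not a directed cycle.
Therefore $\Or(M,q)$ is acyclic.

Apply Theorem~\ref{thm:main} to $(M,q)$ with $\varepsilon$ small. In any
realization, some face matrix of $M'$, say on the index set $K$, has a
right-hand side whose orientation contains a cycle. Extend this right-hand side
by zeros outside $K$, and perturb it to a nondegenerate $q''$.
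\end{proof}

All our arguments depend on realizability over the reals. They do not decide
whether the orientation in Theorem~\ref{thm:sep} can come from a nonrealizable
extension of a K-matroid in the sense of~\cite{FFK}. Nor do they settle the
oracle complexity of the complementarity problem on P-matroids. The least
dimensions in which (Q1) and (Q2) fail also remain unknown.

\end{document}
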